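\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\grow}{grow}
\DeclareMathOperator{\rk}{rk}
\newcommand{\eps}{\varepsilon}
\newcommand{\blur}{\textnormal{\texttt{blur}}}
\newcommand{\decomp}{\textnormal{\texttt{decompose}}}

\title{Low Diameter Decompositions from Approximate Distances:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel, distributed, and streaming algorithms can often afford approximate
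shortest paths but not exact ones. Becker, Emek, and Lenzen (ITCS 2020) showed
that approximate shortest path trees suffice to compute the following
decomposition. An undirected $n$-vertex graph with polynomially bounded positive
integer edge lengths is randomly partitioned into clusters, each contained in a
tree of diameter at most $r$. An edge of length $\ell$ is cut with probability
$O(\ell\log n/r)$ and, with high probability, lies in $O(\log n)$ of the trees.
The hard step is to bound the probability that their \emph{blurry ball growing}
cuts a short edge.

We give a short, self-contained proof of this theorem in which the hard step is
a counting argument. If the radii are chosen suitably, then the possible
outcomes of the binary variant of blurry ball growing form a chain under
inclusion, whatever the approximation errors are, and fewer than $4\ell$ members
of the chain cut an edge of length $\ell$. The decomposition follows by blurring
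the boundary of a random clustering and repeating inside the blurred set. With
high probability, it takes $O(\log^2 n)$ computations of
$(1+\Theta(1/\log n))$-approximate shortest path trees, each in a subgraph with
one added source.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G=(V,E,\ell)$ be a connected undirected graph on $n\ge 2$ vertices whose
edge \emph{lengths} $\ell_e$ are positive integers bounded by $\poly(n)$. We
write $\dist_G(u,v)$ for the length of a shortest path between $u$ and $v$, and
$\diam(G)$ for the largest such distance. A \emph{decomposition} of $G$
partitions $V$ into \emph{clusters}. It \emph{cuts} the edges whose endpoints
lie in different clusters.

For every $r>0$, there is a random decomposition into clusters of diameter at
most $r$ that cuts each edge $e$ with probability $O(\ell_e\log n/r)$, and the
factor $\log n$ cannot be improved in general~\cite{Bartal96}. Miller, Peng, and
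Xu~\cite{MPX13} obtain such a decomposition from one exact \emph{single source
shortest paths (SSSP)} computation with random start delays. Their argument uses
that the distances of the two endpoints of $e$ from a source differ by at most
$\ell_e$. Approximate distances lack this property, as the error may be much
larger than $\ell_e$. Becker, Emek, and Lenzen~\cite{BEL20} nevertheless
obtained the same bound from approximate SSSP computations alone, by a technique
that they named \emph{blurry ball growing}.

\subsection{Our Contribution}

We give a simpler proof of the main theorem of~\cite{BEL20}. It relies on no
earlier result.

\paragraph{Tree-Supported Decompositions.}
Following~\cite{BEL20}, a \emph{tree-supported decomposition (TSD)} provides,
for each cluster $C$, a \emph{supporting tree}: a subtree of $G$ that contains
all of $C$ and possibly other vertices. The \emph{load} of an edge is the number
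of clusters whose supporting tree contains it. The point of the theorem is that
the algorithm has only approximate access to distances, so we include this
restriction in the statement. The oracle is specified in
Section~\ref{sec:prelim}.

\begin{theorem}[cf.\ {\cite[Theorem~1.1]{BEL20}}]\label{thm:main}
There is a randomized algorithm that, given a graph $G$ as above and a parameter
$0<r\le\diam(G)$, constructs a TSD of $G$ such that
\begin{enumerate}
\item every supporting tree has diameter at most $r$;
\item w.h.p.,\footnote{\emph{With high probability (w.h.p.)} means with
probability at least $1-n^{-c}$ for any constant $c$ fixed in advance. The
constants in the $O$-notation may depend on $c$ and on the polynomial that
bounds the lengths.} every edge has load $O(\log n)$; and
\item every edge $e$ is cut with probability $O(\ell_e\log n/r)$.
\end{enumerate}
The algorithm computes distances only through a $(1+\eps)$-approximate SSSP
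oracle for super-source graphs, where $\eps=\Theta(1/\log n)$, and it makes
$O(\log^2 n)$ oracle calls w.h.p.
\end{theorem}

\paragraph{What Is Simpler.}
We keep the plan of~\cite{BEL20}: cluster by random delays, blur, and repeat.
Two simplifications of it are known. Rozho\v{n} et al.~\cite{REGH22} blur by
flipping one coin per distance scale, and Kyng et al.~\cite{KPR25} blur the
complement of each cluster, which avoids shrinking the clusters first. We build
on both.

The main new step is the analysis of blurring. We read the coin flips
of~\cite{REGH22} as the bits of a number $t$ and compare the outcomes for
\emph{different} values of $t$. With radii $(2+\eps)^j$, one growth step reaches
farther than all smaller steps together, even if the oracle always errs against
us. Hence incrementing $t$ can only enlarge the outcome, and we can count the
outcomes that cut an edge as if they were exact balls. No probability has to be
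tracked from one scale to the next, and there is no case analysis.

There are also two smaller savings. Each iteration blurs a single set, the
boundary of the clustering, so there are no per-cluster instances to be kept
apart or merged into common oracle calls. Moreover, our delays are bounded
integers and we need only one fact about them, which follows from an injection.
Thus we need no order statistics, no conditioning on tail events, and no
rounding of real random variables.

\subsection{Structure of this Paper}

Section~\ref{sec:prelim} introduces the oracle and the delays.
Section~\ref{sec:blur} analyzes blurry ball growing, and Section~\ref{sec:tsd}
completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:impl} comments
on implementation, and Section~\ref{sec:related} discusses related work and the
origin of each ingredient.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. Subgraphs of $G$ inherit its lengths and may be
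disconnected. For a subgraph $H$, a set $S\subseteq V(H)$, and $x\ge0$, let
$B_H(S,x)$ be the set of vertices at distance at most $x$ in $H$ from some
vertex of $S$. We abbreviate $B_H(\{v\},x)$ to $B_H(v,x)$. By the triangle
inequality, $B_H(B_H(S,x),y)\subseteq B_H(S,x+y)$. A vertex set \emph{cuts} an
edge if it contains exactly one of its endpoints.

\paragraph{Approximate Single Source Shortest Paths.}
A \emph{super-source graph} consists of a subgraph of $G$ and a new vertex $s$,
joined to some of its vertices by edges of $\poly(n)$-bounded positive integer
length. Given such a graph, the \emph{oracle} returns a spanning tree $T$ of the
component of $s$ in which $\dist_T(s,v)\le(1+\eps)\dist(s,v)$ for every $v$. We
regard the oracle as an arbitrary fixed map from inputs to valid
outputs.\footnote{For a randomized oracle, fix the random bits of each call in
advance. If a call may fail with probability $n^{-c}$, compare the execution
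with one in which wrong answers are replaced by correct ones. The two differ
with probability at most $n^{-c}$ times the expected number of calls, which is
polynomially small and less than $1/r$ for large $c$. So
Theorem~\ref{thm:main} remains true, with its first item holding w.h.p., as
in~\cite{BEL20}.}

\paragraph{Approximate Balls.}
Contracting a nonempty set $S\subseteq V(H)$ to a vertex $s$, and keeping the
shortest of any parallel edges, turns $H$ into a super-source graph. Let $T$ be
the oracle's tree for this graph, and let $\grow_H(S,x)$ consist of $S$ and all
vertices $v\ne s$ of $T$ with $\dist_T(s,v)\le(1+\eps)x$. Put
$\grow_H(\emptyset,x)=\emptyset$. Then\footnote{If the oracle requires connected
inputs, join $s$ to every other vertex by an additional edge longer than
$(1+\eps)x$. This does not affect~\eqref{eq:grow}.}
\begin{equation}\label{eq:grow}
B_H(S,x)\;\subseteq\;\grow_H(S,x)\;\subseteq\;B_H(S,(1+\eps)x).
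\end{equation}

\paragraph{Random Delays.}
Let $L:=\lceil\log n\rceil+2$. A \emph{delay} is a random integer
$a\in\{1,\dots,L\}$ drawn as follows: start at $L$, and subtract one for each
head of a fair coin, until the first tail or until $1$ is reached. Thus
$\Pr[a=j-1]\ge\frac12\Pr[a=j]$ for $2\le j\le L$, and
$\Pr[a=1]=2^{1-L}\le\frac1{2n}$.

\begin{lemma}\label{lem:lead}
Let $d_1,\dots,d_m$ be real numbers, where $1\le m\le n$, and let
$a_1,\dots,a_m$ be independent delays. Say that index $c$ \emph{leads} if
$a_c+d_c+1\le a_{c'}+d_{c'}$ for all $c'\ne c$. With probability at least $1/4$,
some index leads.
\end{lemma}
\begin{proof}
Let $M_c$ be the event that $a_c\ge2$ and $a_c+d_c$ is minimal, with ties
allowed. Lowering $a_c$ by one maps the outcomes in $M_c$ injectively to
outcomes in which $c$ leads, and each outcome keeps at least half of its
probability. At most one index leads, and some $M_c$ occurs unless a delay
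equals $1$. Therefore
\[
\Pr[\text{some index leads}]=\sum_c\Pr[c\text{ leads}]
\ge\frac12\sum_c\Pr[M_c]\ge\frac12\Bigl(1-\frac{m}{2n}\Bigr)\ge\frac14.\qedhere
\]
\end{proof}

\section{Blurry Ball Growing}\label{sec:blur}

An exact ball around $X$ with a radius drawn uniformly from
$\{0,\dots,\rho-1\}$ cuts an edge $e$ with probability at most $\ell_e/\rho$.
Algorithm~\ref{alg:blur} achieves this up to constant factors with approximate
balls. Throughout, $x_j:=(2+\eps)^j$, so that $(1+\eps)x_j=x_{j+1}-x_j$.

\begin{theorem}\label{thm:blur}
Let $H$ be a subgraph of $G$, let $X\subseteq V(H)$, and let $\rho=2^k$ for an
integer $k\ge0$ with $\eps k\le1$. Then $\blur(H,X,\rho)$ makes at most $k$
oracle calls and returns a set $U$ such that
\begin{enumerate}
\item $X\subseteq U\subseteq B_H(X,2\rho)$; and
\item $U$ cuts each edge $e$ of $H$ with probability at most $4\ell_e/\rho$.
\end{enumerate}
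\end{theorem}

\begin{algorithm}[ht]
\caption{$\blur(H,X,\rho)$, where $\rho=2^k$}\label{alg:blur}
draw $t$ uniformly from $\{0,\dots,\rho-1\}$ and set $U:=X$\;
\For{$j=k-1,\dots,0$}{
  \lIf{bit $j$ of $t$ is $1$}{$U:=\grow_H(U,x_j)$}
}
\Return $U$\;
\end{algorithm}

\paragraph{Analysis.}
Let $S_t$ be the set returned when $t$ is drawn. The sets
$S_0,\dots,S_{\rho-1}$ are not random. Suppose that $0\le i\le j\le k$, that
$p<\rho$ is a multiple of $2^j$, and that $q<2^j$ is a multiple of $2^i$, with
$p,q\ge0$. The run for $t=p+q$ first computes $S_p$ and then grows it once for
each $1$-bit of $q$. These bits lie in positions $i,\dots,j-1$, and
$\sum_{h=i}^{j-1}(1+\eps)x_h=x_j-x_i$. Hence~\eqref{eq:grow} gives
\begin{equation}\label{eq:reach}
S_p\;\subseteq\;S_{p+q}\;\subseteq\;B_H(S_p,\,x_j-x_i).
\end{equation}
Taking $p=i=0$ and $j=k$ proves Property~1, because $S_0=X$ and
$x_k\le\rho\exp(\eps k/2)<2\rho$. Property~2 rests on the following lemma, which
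says that a carry in the binary counter $t$ does no harm.

\begin{lemma}\label{lem:carry}
If $t$ is a multiple of $2^i$ and $t+2^i<\rho$, then
$B_H(S_t,2^i)\subseteq S_{t+2^i}$.
\end{lemma}
\begin{proof}
Let $j\ge i$ be the position of the lowest $1$-bit of $t+2^i$, and write
$t+2^i=p+2^j$. Then $S_{t+2^i}=\grow_H(S_p,x_j)$. Also $t=p+(2^j-2^i)$,
so~\eqref{eq:reach} gives $S_t\subseteq B_H(S_p,x_j-x_i)$. As $2^i\le x_i$, we
obtain $B_H(S_t,2^i)\subseteq B_H(S_p,x_j)\subseteq S_{t+2^i}$.
\end{proof}

\begin{lemma}\label{lem:count}
Each edge $e$ of $H$ is cut by $S_t$ for fewer than $4\ell_e$ values of $t$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:carry} with $i=0$ shows that
$S_0\subseteq S_1\subseteq\dots\subseteq S_{\rho-1}$. Let $S_\tau$ be the first
of these sets that contains an endpoint of $e$; if there is none, we are done.
Choose $i\ge0$ with $\ell_e\le2^i<2\ell_e$, and round $\tau$ up to a multiple
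$\tau'$ of $2^i$. By Lemma~\ref{lem:carry}, every $S_t$ with $t\ge\tau'+2^i$
contains both endpoints of $e$. So $S_t$ cuts $e$ only if
$\tau\le t<\tau'+2^i$, which leaves fewer than $2\cdot2^i<4\ell_e$ values.
\end{proof}

Since $t$ is uniform among $\rho$ values, Property~2 follows, and
Theorem~\ref{thm:blur} is proved.

\section{Tree-Supported Decomposition}\label{sec:tsd}

We now prove Theorem~\ref{thm:main}. An approximate SSSP tree with random delays
splits the graph into trees of small diameter, but we have no good bound on the
probability that a short edge runs between two of them. We therefore cover all
such edges by a blurred set, keep the clustering outside of this set, and start
afresh inside it.

\paragraph{Algorithm.}
If $r<16L$, return singleton clusters with one-vertex trees. This satisfies the
theorem, as $1<16L\ell_e/r$ for every edge $e$. Otherwise, let $\rho=2^k$ be the
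largest power of two with $16\rho L\le r$, let $\eps:=1/(8L+k)$, and run
Algorithm~\ref{alg:decomp}. Since $r\le\poly(n)$, we have $k=O(\log n)$ and
$\eps=\Theta(1/\log n)$. Moreover $\eps k\le1$, so Theorem~\ref{thm:blur}
applies.

\begin{algorithm}[ht]
\caption{$\decomp(G,r)$}\label{alg:decomp}
$H:=G$ without the edges longer than $\rho$\;
\While{$H$ has a vertex}{
  draw an independent delay $a_u$ for each $u\in V(H)$\;
  $H_s:=H$ plus a source $s$, with an edge $\{s,u\}$ of length $8\rho a_u$ for
    each $u\in V(H)$\;
  $T:=$ the oracle's tree for $H_s$; call the trees of the forest $T-s$
    \emph{cells}\;
  $X:=$ the endpoints of all edges of $H$ that join two different cells\;
  $U:=\blur(H,X,\rho)$\;
  \For{each cell $K$ with $V(K)\not\subseteq U$}{
    output the cluster $V(K)\setminus U$ with supporting tree $K$\;
  }
  $H:=$ the subgraph of $H$ induced by $U$\;
}
\end{algorithm}

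A vertex leaves $H$ exactly when it is put in a cluster, so the output is a TSD.
The \emph{root} of a cell is its vertex adjacent to $s$ in $T$. Every
$u\in V(H)$ has $\dist_{H_s}(s,u)\le8\rho L$, and $8\eps L\le1$. Hence the error
of the oracle is at most $\rho$:
\begin{equation}\label{eq:error}
\dist_T(s,u)\le\dist_{H_s}(s,u)+\rho .
\end{equation}

\paragraph{Number of Iterations.}
Each iteration removes any given vertex with constant probability.

\begin{lemma}\label{lem:progress}
Condition on everything that precedes an iteration, and let $v\in V(H)$. Then
$v\notin U$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
For each vertex $c$ in the component of $v$ in $H$, let
$A(c):=8\rho a_c+\dist_H(c,v)$. Apply Lemma~\ref{lem:lead} with
$d_c=\dist_H(c,v)/(8\rho)$. With probability at least $1/4$, some $c$ satisfies
$A(c)+8\rho\le A(c')$ for all $c'\ne c$. Assume this. If a vertex
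$u\in B_H(v,3\rho)$ were in a cell with root $c'\ne c$, then
\[
\dist_T(s,u)\;\ge\;8\rho a_{c'}+\dist_H(c',u)\;\ge\;A(c')-3\rho
\;\ge\;A(c)+5\rho\;\ge\;\dist_{H_s}(s,u)+2\rho,
\]
contradicting~\eqref{eq:error}. So $B_H(v,3\rho)$ lies in one cell. As the edges
of $H$ have length at most $\rho$, no vertex of $B_H(v,2\rho)$ has a neighbor in
another cell. Thus $v\notin B_H(X,2\rho)$, and Theorem~\ref{thm:blur} gives
$v\notin U$.
\end{proof}

\begin{corollary}\label{cor:survive}
A given vertex or edge is still in $H$ after $j$ iterations with probability at
most $(3/4)^j$.
\end{corollary}

By a union bound over the vertices, there are $O(\log n)$ iterations w.h.p. Each
of them makes at most $k+1$ oracle calls, for a total of $O(\log^2n)$.

\paragraph{The Diameter Bound.}
By~\eqref{eq:error}, each path from $s$ in $T$ has length at most
$8\rho L+\rho$, and its first edge has length at least $8\rho$. So each cell has
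depth less than $8\rho L$ and diameter less than $16\rho L\le r$.

\paragraph{The Edge Cutting Probability Bound.}
We show that each edge $e$ is cut with probability at most $16\ell_e/\rho$. This
is less than $512L\ell_e/r=O(\ell_e\log n/r)$, because $32\rho L>r$.

The bound is trivial if $\ell_e>\rho$. Otherwise $e$ starts in $H$; consider an
iteration in which it is present. If both endpoints are in $U$, then $e$ stays
in $H$. If neither is, then they are not in $X$, so they share a cell and are
put in the same cluster. Thus the decomposition cuts $e$ only if $U$ cuts $e$ in
one of these iterations. Conditioned on everything before the call to \blur,
this has probability at most $4\ell_e/\rho$. By Corollary~\ref{cor:survive},
\[
\Pr[e\text{ is cut}]\;\le\;\sum_{j\ge0}\Bigl(\frac34\Bigr)^{j}\cdot
\frac{4\ell_e}{\rho}\;=\;\frac{16\ell_e}{\rho}.
\]

\paragraph{The Load Bound.}
The cells of an iteration are disjoint subgraphs of $H$. So the load of an edge
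is at most the number of iterations in which it is present, and it exceeds $j$
with probability at most $(3/4)^j$. In particular, all loads are $O(\log n)$
w.h.p. The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Implementation and Applications}\label{sec:impl}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Models and Tree Embeddings.}
Besides calling the oracle, our algorithm draws delays, reads off roots and
depths in the oracle's trees, compares roots across edges, shares one random
number per iteration, and tests for termination. The algorithm of~\cite{BEL20}
needs the same operations, and we refer to Section~6 of that paper for the
$\mathsf{CONGEST}$, $\mathsf{PRAM}$, and semi-streaming models. The tree
embeddings in its Section~5 also use a geometric tail bound on the load of each
edge, which we proved above.

\paragraph{Fewer Calls at Higher Precision.}
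The algorithm of~\cite{BEL20} makes $O(\log^2n/\log\log n)$ calls with
$\eps=\Theta(1/\log^2n)$. We obtain this trade-off as well by writing $t$ in a
base $b\ge2$ that is a power of two. A nonzero digit has a \emph{value} $w=mb^j$
with $1\le m<b$. Let $\rk(w)$ be the number of such values below $w$. For each
nonzero digit of $t$, from the highest to the lowest, grow by
$x(w):=w(1+\eps)^{\rk(w)}$.

For Lemma~\ref{lem:carry}, write $t+2^i=p+w$, where $w\ge2^i$ is the value of
the lowest nonzero digit of $t+2^i$. The digits of $t-p=w-2^i$ have smaller rank
than $w$. So $S_t$ lies within distance
$(w-2^i)(1+\eps)^{\rk(w)}\le x(w)-2^i$ of $S_p$, and the lemma follows as
before. At most $R:=b\lceil k/\log b\rceil$ digit values are below $\rho$, so
the total growth is at most $(1+\eps)^R\rho$, which is at most $2\rho$ if
$\eps R\le1/2$. Hence Theorem~\ref{thm:blur} holds under this condition with
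$\lceil k/\log b\rceil$ calls. It remains to take $b=\Theta(\log n)$ and a
sufficiently small $\eps=\Theta(1/\log^2n)$.

\section{Related Work}\label{sec:related}

\paragraph{Low Diameter Graph Decompositions.}
Clustering by random delays is due to Miller, Peng, and Xu~\cite{MPX13}.
Lemma~\ref{lem:lead} is a coarse, discrete form of their Lemma~4.4, and its
proof is the usual memorylessness argument written as an injection. Truncated
geometric variables were used for decompositions by Linial and Saks~\cite{LS93},
and as random shifts by Forster, Gr\"osbacher, and de~Vos~\cite{FGV21}.

Lemma~\ref{lem:progress} and the summation over iterations follow the approach
of~\cite{BEL20}. The version of that paper to which we refer shrinks each cell
by a second SSSP computation and blurs the interior of each cell. Kyng, Probst
Gutenberg, and Rieder~\cite[Section~4]{KPR25} instead remove from each cell the
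blurred complement of that cell, and they present this as essentially the
algorithm of~\cite{BEL20}. It is the closest precedent for an iteration of
Algorithm~\ref{alg:decomp}, which replaces these sets by one blurred boundary.
Dou et al.~\cite{DGHSW25} strengthen the theorem to connected clusters of strong
diameter at most $r$, with blurring as a black box. We do not reprove their
stronger result.

\paragraph{Blurry Ball Growing.}
The original routine~\cite{BEL20} draws real radii from intervals that shrink by
a factor of $\Theta(\log n)$ per step. Its analysis multiplies the conditional
probabilities that an edge is still at risk after each step. The routine remains
in use, for instance in~\cite{KPR25} and in the dynamic algorithms of Dorkofikis
and Probst Gutenberg~\cite{DP26}.

Up to the choice of radii, Algorithm~\ref{alg:blur} is the randomized routine of
Rozho\v{n}, Elkin, Grunau, and Haeupler~\cite{REGH22}, who also lowered the
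required precision to $\Theta(1/\log n)$. They sketch its analysis in their
Section~4.1 and prove a more general result, which includes a derandomization,
in their Section~4.2. Our contribution is the analysis through
Lemmas~\ref{lem:carry} and~\ref{lem:count}, which we have not seen used for this
problem. Nested sets indexed by binary expansions are a classical device, and
the carry argument is modeled on the Birkhoff--Kakutani metrization of
topological groups~\cite{Birkhoff36,Kakutani36}.

\paragraph{Smooth Distances.}
Rozho\v{n} et al.~\cite{RHMGZ23} turn approximate distances into estimates that
change by $O(\ell_e)$ along each edge $e$. A random threshold on these estimates
is another way to blur a set. Lemma~\ref{lem:count} shows that the first index
$t$ with $v\in S_t$, taken to be $\rho$ if there is none, also changes by
$O(\ell_e)$ along each edge. Our algorithm never computes this function, but
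only the one level set that it samples.

\end{document}
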